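# Finding the Maximum Eigenvalue of Essentially Nonnegative Tensors without Symmetry via a Sum of Squares Program of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu, Li, Qi and Song showed that the maximum H-eigenvalue of a symmetric essentially nonnegative tensor of even order is the optimal value of a sum of squares program. We obtain an exact program of polynomial size without the assumptions of symmetry and even order. For every essentially nonnegative tensor of order $m\ge2$ and dimension $n$, reducible or not, the maximum H-eigenvalue is the optimal value of one explicit sum of squares program in monomials with rational exponents. It is also the optimal value of a semidefinite program with $O(n^3L\log m)$ blocks of order at most two, where $L$ is at most $m-1$ times the number of nonzero off-diagonal entries. The monomials depend only on the zero pattern, and the entries of the tensor occur only as coefficients of $n$ linear inequalities. For weakly irreducible tensors, the positive eigenvector can be read from any optimal solution. We also show that the exponents cannot have a bounded common denominator, and we give an exact semidefinite formulation for minimizing the maximum eigenvalue over certain families of tensors.

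**Keywords** Nonsymmetric tensors · Maximum eigenvalue · Sum of squares · Semidefinite programming · Second-order cone programming

## 1 Introduction

This article asks when the maximum eigenvalue of a tensor is exactly the value of a small semidefinite program. Eigenvalues of tensors were introduced by Qi [1] and Lim [2]. For nonnegative tensors, a Perron–Frobenius theory was developed in [3–5]. It extends to essentially nonnegative tensors, whose diagonal entries may have either sign [6]. This theory needs neither symmetry nor even order, and the tensors arising from directed hypergraphs, higher-order Markov chains and positive dynamical systems are usually not symmetric.

The known exact formulations by sums of squares (SOS) are more restrictive. Using a result of Fidalgo and Kovacec [7], Hu, Li, Qi and Song [8, Theorem 3.1] proved that a *symmetric* essentially nonnegative tensor $\mathcal A$ of *even* order $m$ has maximum H-eigenvalue
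$$
\lambda_1(\mathcal A)=\min_{\mu,r\in\mathbb R}\big\{r:\ r-\mathcal Ax^m+\mu(\|x\|_m^m-1)\ \text{is a sum of squares}\big\}. \tag{1}
$$
The sign condition was later relaxed through extended Z-tensors [9] and W-tensors [10], again in the symmetric case of even order. Shi and Zuluaga [11] gave an exact power cone program for symmetric M-tensors of any order. These results identify the eigenvalue with an extremum of the form $\mathcal Ax^m$, which fails without symmetry.

For nonsymmetric tensors, the eigenvalue is the value of a geometric program [12], and Friedland and Gaubert [13] proved that it can be approximated in polynomial time for weakly irreducible nonnegative tensors. The convex form of that program involves exponentials, so it is not a semidefinite program. An exact semidefinite program can be derived from the theory of sums of nonnegative circuit functions [14] and their second-order cone representations [15, 16]. It has one group of constraints for each circuit of the exponents, and a tensor with full support has at least $(n-1)!$ such circuits. Papp [17] avoids enumerating circuits by generating them iteratively for given coefficients. We know of no earlier exact semidefinite formulation of polynomial size for nonsymmetric tensors.

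In this paper, we construct such a formulation for all essentially nonnegative tensors (Theorem 3.1). Its size is polynomial in $n$, in the number of nonzero entries and in $\log m$. It does not depend on the magnitudes or bit lengths of the entries, which may be arbitrary reals of the permitted signs, and there is no accuracy parameter. For dense tensors of fixed order $m\ge3$, it has $O(n^{m+2})$ blocks of order at most two. For comparison, the Gram matrix in (1) has $\Theta(n^m)$ entries.

The proof draws on three known ideas. The first is Reznick's correspondence between midpoint relations and binomial squares [18]; see also [16]. The second is the Hoffman–Veinott scaling of a Markov decision process by hitting times [19]. Akian and Gaubert [20] adapted it to mean payoff problems in which one state is recurrent under every policy; see also [21]. The third is the indexing of variables by the length of a walk, as in Karp's minimum cycle mean algorithm [22]. A general tensor has no common recurrent state. Our new step is a single family of $n$ scales, indexed by distance to a root, which accounts for all circuits at once.

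The paper is organized as follows. Section 2 fixes the notation and recalls two known facts. Section 3 constructs the program and proves that it is exact. Section 4 treats eigenvectors, recovers (1), and considers minimization of the maximum eigenvalue. Section 5 closes with some open questions.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector, and $\Delta=\{\mu\in\mathbb R^n_+:\sum_i\mu_i=1\}$. For $x>0$ and $\beta\in\mathbb Q^n$, let $x^\beta=\prod_k x_k^{\beta_k}$. Throughout, $m\ge2$ and
$$q:=m-1.$$
For a real $m$th-order $n$-dimensional tensor $\mathcal A$, put
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}\mathcal A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$

**Definition 2.1** A real number $\lambda$ is an *H-eigenvalue* of $\mathcal A$ if some $x\in\mathbb R^n\setminus\{0\}$ satisfies $(\mathcal Ax^{m-1})_i=\lambda x_i^q$ for all $i$. The largest H-eigenvalue is denoted by $\lambda_1(\mathcal A)$. The tensor is *essentially nonnegative* if all entries other than the $\mathcal A_{i\cdots i}$ are nonnegative.

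A *pattern* is a set $G=G_1\cup\dots\cup G_n$ with
$$
G_i\subseteq\Big\{\alpha-qe_i:\ \alpha\in\mathbb Z^n_+,\ \sum_k\alpha_k=q,\ \alpha\neq qe_i\Big\}.
$$
The only negative coordinate of a vector $g\in G_i$ is the $i$th, so the sets $G_i$ are disjoint. For $g\in G_i$ we write $\alpha^g=g+qe_i$. An essentially nonnegative tensor is *supported on $G$* if
$$
R_i(x):=\frac{(\mathcal Ax^{m-1})_i}{x_i^{q}}=a_i+\sum_{g\in G_i}a_gx^g\qquad(i\in[n]), \tag{2}
$$
where $a_i=\mathcal A_{i\cdots i}$ and $a_g\ge0$. Every essentially nonnegative tensor is supported on a smallest pattern, called its *support*. We exclude the trivial case $G=\emptyset$, so $n\ge2$.

A pair $(i,j)$ is an *arc* of $G$ if $g_j>0$ for some $g\in G_i$. Let $E$ be the number of arcs, and let $L$ be the number of pairs $(g,j)\in G\times[n]$ with $g_j>0$. Then
$$E\le\min\{L,n^2\},\qquad |G|\le L\le\min\{q,n\}\,|G|.$$
The tensor is *weakly irreducible* if the arcs of its support form a strongly connected graph on $[n]$.

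**Lemma 2.1** *Every essentially nonnegative tensor has a largest H-eigenvalue, and*
$$\lambda_1(\mathcal A)=\inf_{x>0}\max_{i\in[n]}R_i(x).$$
*If $\mathcal A$ is weakly irreducible, then $\lambda_1(\mathcal A)$ has a positive eigenvector.*

*Proof* For a nonnegative tensor, the spectral radius is an H-eigenvalue [4]. The formula is then the Collatz–Wielandt formula [13, (2.6)], and the last assertion is proved in [5]. Adding a constant to all diagonal entries adds that constant to every H-eigenvalue and to every $R_i$. This reduces the general case to the nonnegative one. □

For a finite set $B\subset\mathbb Q^n$, let $\Sigma^2[B]$ be the cone of sums of squares of real linear combinations of the functions $x^{\beta/2}$, $\beta\in B$, on the positive orthant.

A *triple* is a list $(\beta,\beta',\beta'')$ of rational vectors with $2\beta=\beta'+\beta''$ and $\beta'\ne\beta''$. A real function $\varphi$ *respects* the triple if $2\varphi(\beta)\le\varphi(\beta')+\varphi(\beta'')$. The following lemma is a form of the standard second-order cone representation of weighted geometric means [23, 24]. We include a proof because we need the count.

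**Lemma 2.2** *Let $\beta,\beta_1,\dots,\beta_k\in\mathbb Q^n$ satisfy $\kappa\beta=\sum_{t=1}^k\kappa_t\beta_t$, where the $\kappa_t$ are positive integers with sum $\kappa$. One can construct in polynomial time at most $(k+1)(\lceil\log_2\kappa\rceil+1)$ triples such that every function $\varphi$ respecting them satisfies*
$$\kappa\varphi(\beta)\le\sum_{t=1}^k\kappa_t\varphi(\beta_t).$$

*Proof* Let $h=\lceil\log_2\kappa\rceil$, so that $2^h\beta=\sum_t\kappa_t\beta_t+(2^h-\kappa)\beta$. Expand the coefficients on the right in binary. This gives a list of at most $(k+1)(h+1)$ weighted points, whose weights are powers of two with sum $2^h$.

While the list has more than one member, its smallest weight occurs an even number of times. Replace two points of that weight by their midpoint with twice the weight, and record a triple if the two points differ. This step preserves the weighted sum of the points and does not increase the weighted sum of the values of $\varphi$. The process therefore ends with the single point $\beta$ of weight $2^h$, and
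$$2^h\varphi(\beta)\le\sum_t\kappa_t\varphi(\beta_t)+(2^h-\kappa)\varphi(\beta).\qquad\square$$

## 3 Essentially Nonnegative Tensors without Symmetry

In this section, we attach a set of monomials to each pattern $G$ and show that it gives an exact program for every tensor supported on $G$.

Define the integer scales
$$T_0=0,\qquad T_\ell=q^{n-1}+q^{n-2}+\dots+q^{n-\ell}\quad(1\le\ell\le n).$$
They satisfy
$$qT_\ell=q^n+T_{\ell-1},\qquad (q-1)T_n=q^n-1. \tag{3}$$
For $s,i,j,\ell\in[n]$, put
$$
p(s,i,\ell)=\frac{e_s-e_i}{T_\ell},\qquad w(s,i,j)=\frac{(q-1)e_s-qe_i+e_j}{q^n}.
$$
We think of $s$ as a root, and of $\ell$ as a bound on the distance from $i$ to $s$.

We use three families of identities. Suppose first that $q\ge2$. For each $s,i\in[n]$, each $g\in G_i$ and each $j$ with $g_j>0$, take
$$
(q-1)\,c(s,g,j)=\sum_{k}(\alpha^g-e_j)_k\;p(s,k,n), \tag{4}
$$
$$
q^n\,w(s,i,j)=g+(q^n-1)\,c(s,g,j). \tag{5}
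$$
Here (4) defines the point $c(s,g,j)$, and terms with coefficient zero are omitted. Identity (5) holds because (3) gives $(q^n-1)c(s,g,j)=(q-1)e_s-\alpha^g+e_j$. If $q=1$, then $w(s,i,j)=g$, and we omit (4) and (5).

For every $q\ge1$, each $s\in[n]$, each arc $(i,j)$ and $2\le\ell\le n$, take
$$
qT_\ell\;p(s,i,\ell)=q^n\,w(s,i,j)+T_{\ell-1}\;p(s,j,\ell-1). \tag{6}
$$
Both sides equal $q(e_s-e_i)$.

In each of (4)–(6), the coefficients on the right are positive integers whose sum is the coefficient on the left. Thus Lemma 2.2 applies.

**Definition 3.1** Let $\mathcal T$ be the set of triples obtained by applying Lemma 2.2 to all the identities (4)–(6). Let $B$ consist of $0$, the elements of $G$, and all points occurring in these identities or triples. A function $\varphi:B\to\mathbb R$ is *admissible* if $\varphi(0)=0$ and $\varphi$ respects every triple in $\mathcal T$.

**Lemma 3.1** *The sets $B$ and $\mathcal T$ can be constructed in time polynomial in $n$, $L$ and $\log m$, and*
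$$|B|+|\mathcal T|=O\big(n(L+nE)(\log n+n\log q)\big)=O(n^3L\log m).$$

*Proof* If $q\ge2$, there are $nL$ identities (4), each with at most $n$ terms and total weight $q-1$. There are also $nL$ identities (5), each with two terms and total weight $q^n$. Each of these identities contributes $O(n\log q)$ points and triples.

There are at most $n^2E$ identities (6). Each has two terms and total weight at most $nq^n$, and so contributes $O(\log n+n\log q)$ points and triples. All numerators and denominators have $O(n\log m)$ bits. □

Let $\varphi$ be admissible, $g\in G_i$ and $g_j>0$. Combining the inequalities that Lemma 2.2 gives for (4)–(6), we obtain, for $2\le\ell\le n$,
$$
qT_\ell\,\varphi\big(p(s,i,\ell)\big)\le\varphi(g)+T_{\ell-1}\,\varphi\big(p(s,j,\ell-1)\big)+T_n\sum_k(\alpha^g-e_j)_k\,\varphi\big(p(s,k,n)\big). \tag{7}
$$
For $q=1$ the last sum is empty. If $j=s$, then (7) also holds for $\ell=1$ with the middle term omitted, because $p(s,i,1)=w(s,i,s)$ and $qT_1=q^n$. In all cases, the coefficients of the terms $\varphi(p(\cdot))$ on the right of (7) have sum
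$$T_{\ell-1}+(q-1)T_n=qT_\ell-1. \tag{8}$$
The deficit of one in (8) leads to a maximum principle.

A *selection* consists of a nonempty set $C\subseteq[n]$ and vectors $g^i\in G_i$, $i\in C$, all of which vanish outside $C$. Its *graph* has vertex set $C$ and an arc $i\to j$ whenever $g^i_j>0$. This graph has no loops, and every vertex has an outgoing arc.

**Lemma 3.2** *Let $\varphi$ be admissible. Consider a selection in whose graph a vertex $s$ is reachable from every vertex, and let $\eta=\max_{i\in C}\varphi(g^i)$. Then $\eta\ge0$, and*
$$\varphi\big(p(s,i,\ell)\big)\le\eta\qquad\text{for all } i\in C,\ \ell\in\{n-1,n\}.$$

*Proof* Let $\delta(i)$ be the least length of a walk of positive length from $i$ to $s$. Then $\delta(i)\le n-1$ for $i\ne s$, and $\delta(s)\le n$. Call $(i,\ell)$ *good* if $i\in C$ and $\delta(i)\le\ell\le n$. For a good pair, $p(s,i,\ell)$ belongs to $B$: it occurs in (6) if $\ell\ge2$, and it equals $w(s,i,s)$ if $\ell=1$.

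Let $M$ be the maximum of $\varphi(p(s,i,\ell))$ over all good pairs. Since $(s,n)$ is good and $p(s,s,n)=0$, we have $M\ge0$.

Choose a good pair $(i,\ell)$ attaining $M$. Let $j$ be the second vertex of a walk of length $\delta(i)$ from $i$ to $s$, and apply (7) with $g=g^i$. If $j\ne s$, then $\ell\ge2$ and $(j,\ell-1)$ is good. If $j=s$, the middle term is zero or absent. In both cases that term is at most $T_{\ell-1}M$. Every index $k$ in the last sum belongs to $C$, so $(k,n)$ is good. By (8),
$$qT_\ell M\le\eta+(qT_\ell-1)M.$$
Hence $0\le M\le\eta$. Finally, each pair in the statement either is good or has $i=s$, in which case $p(s,i,\ell)=0$. □

The next lemma is the familiar decomposition of a stationary occupation measure of a Markov decision process. Call a selection *recurrent* if its graph is strongly connected. The matrix $P=(\alpha^{g^i}_k/q)_{i,k\in C}$ is then stochastic and irreducible, so it has a unique stationary distribution $\pi>0$. The rows of $q(P-I)$ are the vectors $g^i$ restricted to $C$, and therefore $\sum_{i\in C}\pi_ig^i=0$. We regard $\pi$ as a vector in $\mathbb R^G_+$ by placing $\pi_i$ at $g^i$.

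**Lemma 3.3** *Every $\nu\in\mathbb R^G_+$ with $\sum_g\nu_gg=0$ is a nonnegative combination of the vectors $\pi$ of recurrent selections.*

*Proof* Suppose $\nu\ne0$. Let $V$ be the set of indices $i$ for which some $g\in G_i$ has $\nu_g>0$, and choose one such $g^i$ for each $i\in V$. If $g^i_j>0$, then the $j$th coordinate of $\sum_g\nu_gg=0$ must also contain a negative term, so $j\in V$. Thus we have a selection on $V$.

A strongly connected component of its graph with no outgoing arcs gives a recurrent selection. The corresponding $\pi$ is supported inside the support of $\nu$. Subtract the largest multiple of $\pi$ that keeps $\nu$ nonnegative, and use induction on the size of the support. □

Now define the convex set
$$
\mathcal K=\left\{z\in\mathbb R^B_+:\ z_0=1,\quad Z_\tau(z):=\begin{pmatrix}z_{\beta'}&z_\beta\\ z_\beta&z_{\beta''}\end{pmatrix}\succeq0\ \text{ for all }\tau=(\beta,\beta',\beta'')\in\mathcal T\right\}.
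$$
It contains $(x^\beta)_{\beta\in B}$ for every $x>0$. The following converse is the key step.

**Proposition 3.1** *Let $z\in\mathcal K$.*

(i) *If $z>0$, there is $x>0$ with $x^g\le z_g$ for all $g\in G$.*

(ii) *In general, for every $\varepsilon\in(0,1)$ there is $x>0$ with $x^g\le z_g+\varepsilon$ for all $g\in G$.*

*Proof* (i) The function $\varphi(\beta)=\log z_\beta$ is admissible. We need $y\in\mathbb R^n$ with $\langle g,y\rangle\le\varphi(g)$ for all $g\in G$, since we can then take $x_k=\exp(y_k)$. By Farkas' lemma, such a $y$ exists if $\sum_g\nu_g\varphi(g)\ge0$ for every $\nu\ge0$ with $\sum_g\nu_gg=0$. By Lemma 3.3, it suffices to prove that
$$\eta:=\sum_{i\in C}\pi_i\varphi(g^i)\ge0$$
for every recurrent selection.

The left kernel of $P-I$ is spanned by $\pi$, and the vector $(\varphi(g^i)-\eta)_{i\in C}$ is orthogonal to $\pi$. Hence this vector lies in the range of $q(P-I)$. In other words, some $v\in\mathbb R^n$ satisfies
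$$\langle g^i,v\rangle=\varphi(g^i)-\eta\qquad(i\in C).$$
The function $\psi(\beta)=\varphi(\beta)-\langle\beta,v\rangle$ is admissible, and $\psi(g^i)=\eta$ for all $i\in C$. Lemma 3.2, applied to $\psi$ and any $s\in C$, gives $\eta\ge0$.

(ii) The all-ones vector $\mathbf 1$ belongs to $\mathcal K$. Apply (i) to $(1-\varepsilon)z+\varepsilon\mathbf 1$. □

We can now prove the main result. With the coefficients of (2), write
$$\widehat R_i(z)=a_i+\sum_{g\in G_i}a_gz_g .$$

**Theorem 3.1** (Maximum Eigenvalue of an Arbitrary Essentially Nonnegative Tensor) *Let $m\ge2$, let $G$ be a nonempty pattern, and let $B$ and $\mathcal T$ be the sets of Definition 3.1, which have size $O(n^3L\log m)$. For every essentially nonnegative tensor $\mathcal A$ supported on $G$, both of the problems*
$$
(P)\qquad\max_{\mu\in\Delta,\ r\in\mathbb R}\Big\{r:\ \sum_{i=1}^n\mu_i\frac{(\mathcal Ax^{m-1})_i}{x_i^{m-1}}-r\in\Sigma^2[B]\Big\},
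$$
$$
(D)\qquad\inf_{z\in\mathcal K,\ r\in\mathbb R}\big\{r:\ \widehat R_i(z)\le r\ \text{ for all }i\in[n]\big\}
$$
*have optimal value $\lambda_1(\mathcal A)$. The maximum in $(P)$ is attained with a sum of at most $|B|+2|\mathcal T|$ squares, each of a monomial or a binomial.*

*Proof* Write $\lambda=\lambda_1(\mathcal A)$. For $x>0$, the choice $z_\beta=x^\beta$, $r=\max_iR_i(x)$ is feasible for $(D)$. By Lemma 2.1, $\inf(D)\le\lambda$.

Conversely, let $(z,r)$ be feasible for $(D)$, and take $x$ from Proposition 3.1(ii). Since all $a_g$ are nonnegative,
$$\lambda\le\max_iR_i(x)\le r+\varepsilon\sum_{g\in G}a_g.$$
Letting $\varepsilon\to0$ gives $\inf(D)=\lambda$.

If $(\mu,r)$ is feasible for $(P)$, then $r\le\sum_i\mu_iR_i(x)\le\max_iR_i(x)$ for every $x>0$. Thus $r\le\lambda$.

It remains to show that $r=\lambda$ is feasible for $(P)$. Take $z_\beta=\exp(\|\beta\|_2^2)$. Then $z_0=1$ and $z>0$, and strict convexity of $\|\cdot\|_2^2$ makes every $Z_\tau(z)$ positive definite. With $r$ large, this is a strictly feasible point of $(D)$. The conic duality theorem [23] therefore gives $\mu\in\mathbb R^n_+$, $\sigma\in\mathbb R^B_+$ and positive semidefinite $2\times2$ matrices $X_\tau$ such that
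$$
r-\lambda=\sum_i\mu_i\big(r-\widehat R_i(z)\big)+\sum_{\beta\in B}\sigma_\beta z_\beta+\sum_{\tau\in\mathcal T}\langle X_\tau,Z_\tau(z)\rangle
$$
for all $r\in\mathbb R$ and all $z\in\mathbb R^B$ with $z_0=1$. Comparing coefficients of $r$ shows that $\mu\in\Delta$.

Substitute $z_\beta=x^\beta$. Then $Z_\tau(z)=v_\tau v_\tau^T$ with $v_\tau=(x^{\beta'/2},x^{\beta''/2})^T$, and hence
$$
\sum_i\mu_iR_i(x)-\lambda=\sum_{\beta\in B}\sigma_\beta\,(x^{\beta/2})^2+\sum_{\tau\in\mathcal T}v_\tau^TX_\tau v_\tau .
$$
Each $v_\tau^TX_\tau v_\tau$ is a sum of at most two squares of binomials. □

The following example shows the form of the certificate. It uses a basis chosen by hand, which is smaller than $B$.

**Example 3.1** Let $m=3$, $n=2$, $\mathcal A_{122}=1$ and $\mathcal A_{212}=8$, with all other entries zero. This tensor is nonsymmetric and has odd order. With $t=x_2/x_1$, we have $R_1=t^2$ and $R_2=8/t$, and
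$$
\tfrac13R_1+\tfrac23R_2-4=\tfrac13(t-2)^2+\tfrac43\big(t^{1/2}-2t^{-1/2}\big)^2.
$$
This proves $\lambda_1(\mathcal A)\ge4$. Since $R_1=R_2=4$ at $x=(1,2)^T$, we have $\lambda_1(\mathcal A)=4$.

**Remark 3.1** (Form and size of the programs) Problem $(D)$ is a second-order cone program, and all data defining $\mathcal K$ are $0$ or $1$. By Lemma 3.1, the full pattern gives $O(n^4\log n)$ blocks for matrices and $O(n^{m+2})$ blocks for fixed $m\ge3$.

If $D$ is a common denominator of the points of $B$, substitute $x_k=t_k^{2D}$ and multiply by the square of a suitable monomial. This turns $(P)$ into an ordinary SOS program for forms, with a prescribed basis of $|B|$ monomials. The exponents have polynomial bit length, although the degree may be exponentially large.

**Remark 3.2** (Why the shape of (1) must change) The optimal value in (1) is convex in $\mathcal A$. Without symmetry, $\lambda_1$ is neither convex nor concave. Indeed, it equals $\sqrt{ab}$ when $\mathcal Ax^{m-1}=(ax_2^q,\,bx_1^q)^T$ with $a,b\ge0$, and it equals $\max_ia_i$ for diagonal tensors. Hence no conic program can be exact for all essentially nonnegative tensors if $\mathcal A$ enters affinely and only in the constant terms, or only in the objective. In $(P)$, the entries multiply the variables $\mu_i$, as in the Donsker–Varadhan formula for the Perron root; see [25] for its tensor version.

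Recall that $\mathcal M$ is a *Z-tensor* if $-\mathcal M$ is essentially nonnegative. Such a tensor is a *strong M-tensor* precisely when $\lambda_1(-\mathcal M)<0$.

**Corollary 3.1** (Testing Nonsymmetric M-Tensors) *Let $\mathcal M$ be a Z-tensor such that $\mathcal A=-\mathcal M$ is supported on $G$. Exactly one of the following holds:*

(i) *there is $z\in\mathcal K$ with $\widehat R_i(z)<0$ for all $i$;*

(ii) *there is $\mu\in\Delta$ with $\sum_i\mu_iR_i\in\Sigma^2[B]$.*

*The first holds if and only if $\mathcal M$ is a strong M-tensor.*

*Proof* By Theorem 3.1, (i) is equivalent to $\lambda_1(\mathcal A)<0$. Since $\Sigma^2[B]$ contains the nonnegative constants, (ii) is equivalent to $\lambda_1(\mathcal A)\ge0$. □

We end this section by showing that fractional exponents are unavoidable in $(P)$, even if arbitrarily many monomials are allowed.

**Proposition 3.2** (No Fixed Denominator Suffices) *Let $m\ge2$, $n\ge3$, and $(\mathcal Ax^{m-1})_i=x_i^{m-2}x_{i+1}$, with indices modulo $n$. Then $\lambda_1(\mathcal A)=1$. If $B$ is replaced in $(P)$ by a finite subset of $D^{-1}\mathbb Z^n$, where $D<n/2$ is a positive integer, then every feasible point has $r\le0$.*

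*Proof* Here $R_i=x^{g^i}$ with $g^i=e_{i+1}-e_i$. The product of the $R_i$ is one, and they all equal one at $x=\mathbf 1$. So $\lambda_1(\mathcal A)=1$.

Suppose that $\sum_i\mu_ix^{g^i}-r=\sum_th_t^2$ with $r>0$. Let $U$ be the set of $\beta$ such that $x^{\beta/2}$ occurs in some $h_t$. If $\beta$ is an extreme point of $\operatorname{conv}U$, then $x^\beta$ has a positive coefficient in $\sum_th_t^2$. Distinct monomials are linearly independent, so $\beta$ is one of the $g^i$. Thus $U\subseteq\operatorname{conv}\{g^1,\dots,g^n\}$.

The constant term is negative, so $U$ contains a pair $\pm\beta$ with $\beta\ne0$. Write $\beta=\sum_i\theta_ig^i$ and $-\beta=\sum_i\theta_i'g^i$ with $\theta,\theta'\in\Delta$. Adding these equations shows that the numbers $\theta_i+\theta'_i$ are all equal, and hence equal to $2/n$. Therefore
$$|\beta_k|=|\theta_{k-1}-\theta_k|\le 2/n<1/D\qquad\text{for all }k.$$
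This forces $\beta=0$, a contradiction. □

## 4 Eigenvectors and Minimization of the Maximum Eigenvalue

In this section, we draw two further consequences of the construction. The first describes the optimal solutions and connects them with (1). Its last part is a tensor analogue of the classical diagonal stability of M-matrices.

**Theorem 4.1** (Recovering the Eigenvector and a Certificate of Degree $m$) *Let $\mathcal A$ be essentially nonnegative and weakly irreducible, with support $G\neq\emptyset$. Let $u>0$ be an eigenvector for $\lambda=\lambda_1(\mathcal A)$.*

(i) *The infimum in $(D)$ is attained. Every optimal $z$ satisfies $z_g=u^g$ for all $g\in G$, and*
$$u_s/u_j=\big(z_{p(s,j,n-1)}\big)^{T_{n-1}}\qquad\text{for every arc }(s,j).$$

(ii) *The optimal $\mu$ in $(P)$ is unique and positive. If $\mathcal A$ is symmetric, the numbers $d_i=\mu_i/u_i^m$ are all equal.*

(iii) *If $m$ is even, the form*
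$$F(x)=\sum_id_ix_i\big(\lambda x_i^{m-1}-(\mathcal Ax^{m-1})_i\big)$$
*is a sum of squares of polynomials.*

*Proof* (i) The point $z^u=(u^\beta)_{\beta\in B}$ is optimal. The assertions say that an optimal $z$ agrees with $z^u$ in certain coordinates. Replacing $z$ by $(z+z^u)/2$, we may therefore assume $z>0$.

Take $x$ from Proposition 3.1(i), so that $R_i(x)\le\widehat R_i(z)\le\lambda$ for all $i$. Let $i$ minimize $x_i/u_i$. Then $x^g\ge u^g$ for every $g\in G_i$, with equality only if every $j$ with $g_j>0$ is also a minimizer. Since $R_i(u)=\lambda$ and $a_g>0$, equality holds. Strong connectivity shows that $x$ is a multiple of $u$. Hence $u^g\le z_g$ for all $g$, and $\widehat R_i(z)\le R_i(u)$ forces $z_g=u^g$.

The function $\varphi(\beta)=\log(z_\beta/u^\beta)$ is admissible and vanishes on $G$. Fix $s$. Choosing the vectors $g^i$ along shortest paths to $s$, and $g^s\in G_s$ arbitrarily, gives a selection on $[n]$ in which $s$ is reachable from every vertex. By Lemma 3.2, $\varphi(p(s,k,\ell))\le0$ for all $k$ and $\ell\in\{n-1,n\}$.

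For an arc $(s,j)$, apply (7) with $i=s$ and $\ell=n$. The left side is zero and every term on the right is nonpositive. Thus $\varphi(p(s,j,n-1))=0$, which is the stated formula.

(ii) For an optimal $\mu$, the function $\sum_i\mu_iR_i-\lambda$ is nonnegative and vanishes at $u$. Its gradient with respect to $\log x$ vanishes there, so
$$\sum_i\sum_{g\in G_i}\mu_ia_gu^g\,g=0. \tag{9}$$
This says $\mu^TJ=0$, where $J_{ik}=\sum_{g\in G_i}a_gu^gg_k$. The matrix $J$ is irreducible, with nonnegative off-diagonal entries and zero row sums. Its left kernel is therefore spanned by a positive vector, which determines $\mu$.

If $\mathcal A$ is symmetric, then for $i\ne k$,
$$u_i^mJ_{ik}=\frac{u_iu_k}{m}\,\frac{\partial^2(\mathcal Ax^m)}{\partial x_i\partial x_k}\Big|_{x=u}.$$
Thus $(u_i^mJ_{ik})$ is symmetric and has zero column sums. It follows that $\mu_i$ is proportional to $u_i^m$.

(iii) Put $x_k=u_ky_k$, and let $\omega_g=\mu_ia_gu^g$ for $g\in G_i$. Using $\lambda=R_i(u)$, we get
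$$F=\sum_i\sum_{g\in G_i}\omega_g\big(y_i^m-y^{\alpha^g+e_i}\big).$$
By (9), we may add $\frac1m\sum_g\omega_g\sum_kg_ky_k^m=0$. This gives
$$F=\sum_i\sum_{g\in G_i}\omega_g\Big(\frac1m\sum_k(\alpha^g+e_i)_k\,y_k^m-y^{\alpha^g+e_i}\Big).$$
By Hurwitz's theorem, the form $\frac1m\sum_k\gamma_ky_k^m-y^\gamma$ is a sum of squares whenever $m$ is even and $\gamma\in\mathbb Z^n_+$ has sum $m$; see [18] or [7, Theorem 2.3]. This applies to each bracket. □

**Remark 4.1** (The symmetric case) For a symmetric weakly irreducible tensor of even order, parts (ii) and (iii) show that $\lambda_1(\mathcal A)\|x\|_m^m-\mathcal Ax^m$ is a sum of squares. A general symmetric essentially nonnegative tensor is a direct sum of weakly irreducible and one-dimensional tensors, so the conclusion holds for it as well. This is the nontrivial inequality in (1).

We turn to minimization. For $a\in\mathbb R^n$ and a positive vector $b\in\mathbb R^G$, let $\mathcal A(a,b)$ be a tensor with diagonal entries $a_i$ and coefficients $a_g=1/b_g$ in (2). Convexity and log-convexity properties of the maximum eigenvalue are known [6, 25]. The next result gives an exact semidefinite formulation in the variables $(a,b)$.

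**Theorem 4.2** (Minimizing the Maximum Eigenvalue) *Let $G$ be a nonempty pattern, and let $\mathcal X$ be a nonempty set of pairs $(a,b)$ with $b>0$. Then $\inf_{(a,b)\in\mathcal X}\lambda_1(\mathcal A(a,b))$ equals the infimum of $r$ subject to*
$$
(a,b)\in\mathcal X,\qquad z\in\mathcal K,\qquad
\begin{pmatrix}b_g&z_g\\ z_g&t_g\end{pmatrix}\succeq0\ \ (g\in G),\qquad a_i+\sum_{g\in G_i}t_g\le r\ \ (i\in[n]).
$$
*In particular, if $\mathcal X$ has a semidefinite representation, this is a semidefinite program with $O(n^3L\log m)$ additional blocks of order at most two.*

*Proof* Fix $(a,b)$. Eliminating $t$ and $r$ leaves
$$\inf_{z\in\mathcal K}\max_i\Big(a_i+\sum_{g\in G_i}z_g^2/b_g\Big).$$
Taking $z_\beta=x^{\beta/2}$ and using Lemma 2.1 shows that this is at most $\lambda_1(\mathcal A(a,b))$.

Conversely, given $z\in\mathcal K$, take $x$ from Proposition 3.1(ii). Then
$$R_i(x_1^2,\dots,x_n^2)\le a_i+\sum_{g\in G_i}(z_g+\varepsilon)^2/b_g.$$
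Lemma 2.1 and $\varepsilon\to0$ give the reverse inequality. Taking the infimum over $\mathcal X$ completes the proof. □

## 5 Conclusion and Remarks

We have shown that the maximum H-eigenvalue of every essentially nonnegative tensor is the exact value of one sum of squares program, and of one second-order cone program, of polynomial size. No assumption on symmetry, parity or irreducibility is needed, and the construction depends only on the zero pattern.

The result concerns exact representation. We do not claim that $(D)$ is numerically faster than iterative methods or geometric programming, and for symmetric tensors the formulation of [11] is smaller. Two questions remain open here. One is whether the factor $n^3$ in the size bound can be reduced substantially. The other is whether, for $m\ge3$, a basis of polynomial size can also have a polynomially bounded common denominator; Proposition 3.2 gives only the lower bound $n/2$.
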